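# Fewer Reward Calls than Parameters: Minimax Regret for Contextual Bandits with Deficient Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many online reward calls are needed to repair a contextual bandit log with deficient support. Rewards follow the disjoint linear model in dimension $d$, and $M$ actions are missing from the log. Existing guarantees pay for all $Md$ unknown coefficients, even when most of these actions are poor. We show that, for every log-concave context distribution, an action can be dismissed at a cost of order $\sqrt d$ instead of $d$. With $T$ rounds and $Q\le T$ calls, the minimax regret against the best policy that uses $s$ of the missing actions is
$$\tilde\Theta\Big(T\min\Big\{1,\sqrt{(M\sqrt d+sd)/Q}\Big\}\Big).$$
One algorithm attains this rate for all $s$ at once, with no sparsity, low-rank or gap assumption. The lower bound holds for each log-concave distribution separately. The result is statistical: the algorithm is not computationally efficient.

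## 1 Introduction

A recommender with a large catalogue shows only a small part of it, so its log says nothing about most items. Offline learning cannot recover an optimal policy from such a log (Sachdeva et al., 2020). Tran-The et al. (2021) proposed to fill the gap with online reward calls, and to judge a learner by both its regret and its number of calls. Their motivating case has many actions, most of them poor, and their aim is to use as few calls as possible.

Their analysis does not identify this minimum. It gives regret $\tilde O(d\sqrt{MT})$, apart from the offline error, and does not bound the number of calls below $T$. General linear bandit methods improve the regret to $\tilde O(\sqrt{MdT})$, which is optimal if every unsupported action matters. These methods fit a $d$-dimensional regression for each action, and their guarantees are empty until $Md$ calls have been made. This can seem unavoidable, because an action that is poor on average may be the best one in an unknown region of contexts.

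We show that a learner can measure how much such a region is worth without locating it, and can do so at low regret. Our main contributions are as follows:

- We give an algorithm with regret $\tilde O(T\sqrt{(M\sqrt d+sd)/Q})$ against the best policy that uses $s$ unsupported actions, simultaneously for all $s$ (Section 4.3). Without a budget, this is $\tilde O(\sqrt{(M\sqrt d+sd)T})$.
- Its main component is a screening procedure built on a dichotomy (Section 4.2). Either a coarse test settles whether an action is useful, or the action's parameter lies in a known set of polylogarithmic metric entropy and can be refined cheaply.
- We prove a matching lower bound (Section 5). Hence $\tilde\Theta((M\sqrt d+sd)/\varepsilon^2)$ calls are necessary and sufficient to come within $\varepsilon$ of that policy.

## 2 Related Works

The disjoint linear model is that of Li et al. (2010). The rate $\tilde O(\sqrt{MdT})$ follows from Auer (2002) and Chu et al. (2011), whose layered regression we reuse. Recent work on linear bandits measures the value of a log by an effective dimension (Vijayan et al., 2026) or a Gaussian width (Chandak et al., 2026). These quantities describe coverage, whereas our saving occurs in directions that the log does not cover at all. Majumdar (2026) finds a few relevant actions under a structured sparsity assumption. Here all $Md$ coefficients may be nonzero.

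Some functionals of a regression can be estimated from $\sqrt d$ samples (Kong and Valiant, 2018). The closest work to ours is Kong et al. (2020), who estimate the optimal *value* of a disjoint linear bandit with Gaussian contexts from $\tilde O(\sqrt d/\varepsilon^2)$ samples per action, and prove a matching lower bound. Lee et al. (2023) allow general contexts, at a cost exponential in $1/\varepsilon$, and test whether added treatments help. These estimators do not return a policy. Foster et al. (2019) use a related estimator inside a bandit algorithm for model selection, with regret of order $T^{2/3}$.

Our gain estimator combines products of independent estimates, as in Lee et al. (2023), with band-limited approximation, as in Lepski et al. (1999). We also use matrix scaling (Sinkhorn, 1964), the sample-and-prune method of Kumar et al. (2013), and a Gaussian comparison theorem of Bizeul and Klartag (2025). To our knowledge, the minimax rate and the dichotomy behind it are new.

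## 3 Problem Setting

### 3.1 Contextual Bandit

There are $K$ actions. In round $t=1,\dots,T$:

1. The learner sees a context $x_t\in\mathbb R^d$, drawn independently from a distribution $P$ with a log-concave density.
2. It plays an action $a_t$.
3. It may *call* the reward, in which case it observes $f_{a_t}(x_t)$ plus noise.

At most $Q$ calls are allowed, where $1\le Q\le T$. The noise is centred and 1-subgaussian, and its law given the past depends only on $(x_t,a_t)$. Each $f_a$ is an unknown affine function with $\|f_a\|_P\le1$, where $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm. Examples of $P$ are Gaussians and uniform laws on convex bodies. For functions of $x$, $\mathbb E$ denotes integration against $P$.

A policy $\pi$ has mean reward $f_\pi(x)$ and value $V(\pi)=\mathbb Ef_\pi$.

### 3.2 Support Deficiency

Following Tran-The et al. (2021), the log provides a nonempty set $\mathcal L$ of supported actions, with affine estimates satisfying $\|\hat f_a-f_a\|_P\le\epsilon_0$. The set $\mathcal M$ of the other $M\ge1$ actions is unsupported.

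The log also provides contexts. We first treat $P$ as known. Proposition 1 shows that polynomially many logged contexts suffice.

### 3.3 Performance Measure

For $1\le s\le M$, define
$$V_s=\max_{S\subseteq\mathcal M,\ |S|\le s}\mathbb E\max_{a\in\mathcal L\cup S}f_a,\qquad R_T(s)=TV_s-\mathbb E\sum_{t=1}^Tf_{a_t}(x_t),\qquad D_s=M\sqrt d+sd.$$
The usual regret is $R_T=R_T(M)$. It equals $R_T(s)$ whenever some optimal policy uses at most $s$ unsupported actions.

The letters $c,C$ denote positive absolute constants. Put
$$\ell=\lceil C_0\log(2KdT)\rceil,\qquad\eta=e^{-\ell},$$
where the constant $C_0$ is large and is chosen last. A quantity is *negligible* if it is at most $(2KdT)^C\sqrt\eta$, with $C$ independent of $C_0$. "With high probability" means that failure has negligible probability. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ell$. These powers are large, and we have not optimized them. We ignore the rounding of numbers of rounds.

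## 4 Policy Learning Algorithms

We describe two subroutines and then the full algorithm. Sections 4.1 and 4.2 assume $\epsilon_0=0$ and $\ell\le T$. Proofs are in the Supplementary Material.

### 4.1 FIT Algorithm

Different actions deserve different accuracies. An *item* $b=(a,\varepsilon_b)$ is an unsupported action with a handicap $\varepsilon_b\in[1/T,1]$. Its reward function is $f_b=f_a-\varepsilon_b$. Supported actions count as items with zero handicap. For a list $B$ of unsupported items, put
$$F_B=\max_{b\in\mathcal L\cup B}f_b,\qquad\mathrm{cost}(B)=\sum_{b\in B}d/\varepsilon_b .$$

Let $J_b$ be the least integer with $2^{-J_b}\le\varepsilon_b/\ell^7$. Let $\phi_0$ be an $L^2(P)$-orthonormal basis of the affine functions. For $0\le j\le J_b$, FIT keeps a ridge regression, with regularizer 1, on the calls filed under $(b,j)$. It has Gram matrix $A_{b,j}$ and, after subtracting $\varepsilon_b$, prediction $\hat f_{b,j}$.

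Item $b$ is *uncertain* at level $j$ and context $x$ if $j\le J_b$ and $\ell\|\phi_0(x)\|_{A_{b,j}^{-1}}>2^{-j}$. Its index is $I_{b,j}=\hat f_{b,j'}+2^{-j'}$, where $j'=\min\{j,J_b\}$. A supported item is never uncertain and has index $f_b$.

> **Algorithm 1: FIT$(B,N)$.** In each of $N$ rounds:
> 1. Receive $x$ and set $B_0=\mathcal L\cup B$.
> 2. For $j=0,\dots,J=\max_bJ_b$:
>    - If some $b\in B_j$ is uncertain at level $j$, play its action, call the reward, file it under $(b,j)$, and end the round.
>    - Otherwise let $B_{j+1}$ contain the items of $B_j$ whose level-$j$ index is within $4\cdot2^{-j}$ of the largest.
> 3. If no call was made, play the item of $B_J$ with the largest level-$J$ index.

**Theorem 1.** *Let $1\le|B|\le T$, $N\le T$ and $\alpha=\ell^{13}\mathrm{cost}(B)/N$. From a run of FIT one can compute a policy $\pi$, a number $y$, and a function $U\ge-\ell^2$ that is a maximum of polynomially many affine functions. With high probability:*

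1. *the policies used in the $N$ rounds have average value at least $\mathbb EF_B-\alpha$;*
2. *$\mathbb EF_B-\alpha\le y\le V(\pi)$ and $\mathbb E\min\{f_\pi,U\}\ge\mathbb EF_B-\alpha$;*
3. *$\mathbb E(F_B-U)_+\le1/T$ and $\mathbb E(U-F_B)_+\le\alpha+4\ell^{-7}(y-\mathbb EF_B)$.*

### 4.2 SCREEN Algorithm

The *gain* of action $a$ over an envelope $U$ is $\mathbb E(f_a-U)_+$. SCREEN decides whether each gain is above or below a threshold $\tau$. To keep regret small, it must call $a$ only where $a$ is nearly competitive, and it cannot afford a regression to find those contexts.

SCREEN maintains an affine estimate $g_a$ at a scale $\rho$ that halves in each stage. Given $\lambda>0$ and weights $\omega_a$ for the active actions, define
$$U'=\frac1\lambda\log\Big(e^{\lambda U}+\sum_a\omega_ae^{\lambda g_a}\Big),\qquad q_a=\omega_ae^{\lambda(g_a-U')},\qquad G_a(t)=\mathbb E(f_a-U'-t)_+ .\tag{1}$$
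If $a$ is played with probability $q_a(x)$, the contexts it receives again have a log-concave law. The estimates $\hat G_a$, the constant $C_2$ and the candidate set $\mathcal H_a$ used below are defined in Appendix C.

> **Algorithm 2: SCREEN$(W,U,\pi,\varepsilon,\tau)$.**
> 1. Make all $a\in W$ active. Set $g_a=0$, $\rho=2\ell^2$ and $U\leftarrow U+\varepsilon$.
> 2. While $\rho>\varepsilon$:
>    - Set $\lambda=\ell/\rho$, $p=\varepsilon/(M\rho)$ and $\delta=\rho/\ell^8$.
>    - Choose $\omega_a\in(0,e^\ell]$ so that $\mathbb Eq_a\le p$, with equality when $\omega_a<e^\ell$.
>    - For $\ell^{35}M\sqrt d/\varepsilon^2$ rounds, play and call $a$ with probability $q_a(x)$. With the remaining probability follow $\pi$, without a call.
>    - *Discard* $a$ if $\omega_a=e^\ell$ or $\hat G_a(0)\le\tau$. Otherwise *keep* $a$ if $\hat G_a(\delta)\ge\tau/(10C_2)$. In both cases $a$ becomes inactive.
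>    - For each action still active, select a new $g_a$ from a net of $\mathcal H_a$.
>    - Set $U\leftarrow U'$ and $\rho\leftarrow\rho/2$.
> 3. Discard the remaining active actions and return the kept ones.

**Theorem 2.** *Let $W\subseteq\mathcal M$, $\varepsilon\in[1/T,1]$ and $\tau\in[1/T,T]$. Let the input $U\ge-\ell^2$ be a finite maximum of affine functions. SCREEN takes at most $\ell^{36}M\sqrt d/\varepsilon^2$ rounds. With high probability:*

1. *every policy it uses has value at least $\mathbb E\min\{f_\pi,U\}-9\varepsilon$;*
2. *every kept action has $\mathbb E(f_a-\varepsilon-U)_+\ge c_1\tau$, for an absolute constant $c_1>0$;*
3. *there is $U^+\ge U$ with $\mathbb E(U^+-U)\le\ell\varepsilon$ such that every discarded action has $\mathbb E(f_a-U^+)_+\le2\tau$.*

**Remark 1.** An action stays active only if $G_a$ drops by a constant factor between $-\delta$ and $\delta$. Log-concavity then forces the upper tail of $f_a-U'$ to be much lighter than Gaussian. Sudakov minoration shows that few well-separated affine functions have this property. So the actions that the test cannot settle are ones that can be learned cheaply.

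### 4.3 Screen-and-Fit Algorithm

The full algorithm adds items when their gain pays for the cost of learning them.

> **Algorithm 3: Screen-and-Fit.** Start with $B$ empty.
> 1. For each *epoch* $k=0,1,\dots$ with $N_k:=4^kD_1\le Q/\ell^{42}$, and each $\varepsilon=1,\frac12,\dots,2^{-k}$, set $W=\mathcal M$ and $\tau=\ell^{20}d/(\varepsilon N_k)$. Repeat the following *batch* until $W$ is empty:
>    - Let $\Gamma=\mathrm{cost}(B)+\ell^62^kD_1$.
>    - Draw $\lfloor\varepsilon\Gamma/(d\ell^4)\rfloor$ actions from $W$, uniformly with replacement. Append them to $B$ with handicap $\varepsilon$.
>    - Set $(\pi,y,U)\leftarrow$ FIT$(B,N_k)$, and then $W\leftarrow$ SCREEN$(W,U,\pi,\varepsilon,\tau)$.
> 2. End step 1 early if $\ell^5$ batches have been run.
> 3. In all remaining rounds follow the policy $\pi$ with the largest $y$, without calls. If no batch was run, play a supported action.

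**Theorem 3.** *Screen-and-Fit makes at most $Q$ calls. For every $1\le s\le M$,*
$$R_T(s)\le\tilde O\Big(T\sqrt{\frac{M\sqrt d+sd}{Q}}+T\epsilon_0\Big).$$
*With high probability, its final policy has value at least $V_s-\tilde O(\sqrt{D_s/Q}+\epsilon_0)$ for every $s$.*

**Remark 2.** For $Q=T$ and $\epsilon_0=0$, the usual regret satisfies
$$R_T\le\min_s\Big\{T(V_M-V_s)+\tilde O\big(\sqrt{(M\sqrt d+sd)T}\big)\Big\}.$$
Taking $s=M$ recovers $\tilde O(\sqrt{MdT})$. If an optimal policy uses at most $M/\sqrt d$ unsupported actions, the regret improves by $d^{1/4}$, and the number of calls needed for a given accuracy improves by $\sqrt d$. For example, let $M=d$ and $s\le\sqrt d$. There are $d^2$ unknown coefficients, yet $\tilde O(d^{3/2})$ calls give any constant accuracy.

**Proposition 1.** *Theorem 3 remains true for an unknown log-concave $P$ if the log contains $(2KdT)^{C'}$ independent contexts from $P$, where $C'$ is an absolute constant.*

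## 5 Lower Bound

**Theorem 4.** *Fix any log-concave $P$, any $1\le s\le M$ and any $1\le Q\le T$. Suppose the log has no rewards of unsupported actions. For every learner, even one that knows $P$ and $s$, there is an instance with $\epsilon_0=0$ and $V_s=V_M$ on which*
$$R_T=R_T(s)\ge\tilde\Omega\Big(T\min\Big\{1,\sqrt{(M\sqrt d+sd)/Q}\Big\}\Big).$$

**Remark 3.** By Theorem 3, $\tilde O(D_s/\varepsilon^2)$ calls give a policy within $\varepsilon$ of $V_s$ when $\epsilon_0=0$. Conversely, suppose a learner sees $T_0$ contexts and returns a policy within $\varepsilon$ of $V_s$ in expectation. Following that policy until round $T=KT_0/\varepsilon$ gives regret $O(\varepsilon T)$. Theorem 4 then requires $\tilde\Omega(D_s/\varepsilon^2)$ calls, provided $\varepsilon$ is below a fixed inverse power of $\ell$.

**Remark 4.** Some condition on $P$ is necessary. Uniform one-hot contexts give $d$ separate multi-armed bandits, with minimax regret $\Omega(\sqrt{MdT})$ for $T\ge Md$ (Auer et al., 2002). An optimal policy there uses at most $d$ actions. For $M\ge d^{3/2}$, this regret exceeds $\sqrt{D_dT}$ by a factor of order $d^{1/4}$.

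## 6 Conclusion

Under log-concave contexts, repairing deficient support to accuracy $\varepsilon$ costs about $\sqrt d/\varepsilon^2$ calls for each missing action, and $d/\varepsilon^2$ for each action worth adopting. The same count gives the minimax regret at every budget, and the learner need not know how many actions are useful. Whether a polynomial-time algorithm attains this rate remains open.

# Supplementary Material

## A Facts about Log-Concave Measures

Let $\nu$ be a probability measure with a log-concave density on $\mathbb R^d$.

**(F1)** (Borell, 1974; Carbery and Wright, 2001.) Every affine $g\ne0$ satisfies
$$\mathbb E_\nu e^{|g|/(C\|g\|_\nu)}\le2,\qquad\nu(|g|\le t\|g\|_\nu)\le Ct .$$
In particular, $\mathbb E_\nu\max_{j\le n}|g_j|\le C\log(2n)\max_j\|g_j\|_\nu$. If $\mathbb E_\nu g=0$, then also $\nu(g\ge c\|g\|_\nu)\ge c$.

**(F2)** (Prékopa, 1973.) If $u$ is concave, then $t\mapsto\mathbb E_\nu(u-t)_+$ is log-concave, as a marginal of a log-concave function of $(x,t)$.

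**(F3)** If $g_1,\dots,g_n$ are affine, have $\nu$-mean zero, and are $\kappa$-separated in $L^2(\nu)$, then
$$\mathbb E_\nu\max_jg_j\ge\frac{c\kappa\sqrt{\log n}}{\log(2d)}.$$

To see this, use Bizeul and Klartag (2025, Theorem 1.5 and Corollary 1.6). They prove that $\mathbb E\Phi(X)\ge c\,\mathbb E\Phi(Z)/\log(2d)$ when $X$ is isotropic log-concave, $Z$ is standard Gaussian, and $\Phi$ is nonnegative, convex and positively homogeneous. Take $\Phi=\max_j(g_j-g_1)$ in isotropic coordinates, and apply Sudakov's inequality to $Z$.

We will often use one consequence of Cauchy–Schwarz: a function whose $L^2$ norm is polynomial in $KdT$ has negligible integral over a negligible set.

## B Proof of Theorem 1

**Valid contexts.** The rounds filed at levels up to $j$ are determined by the contexts and by the noise at levels below $j$. This follows by induction on time, as in Auer (2002). Conditionally on these, the noises at level $j$ are independent and subgaussian. The ridge bias is at most $\|\phi_0(x)\|_{A_{b,j}^{-1}}$. So, for a fixed round, item, level and $x$,
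$$|\hat f_{b,j}(x)-f_b(x)|\le\ell\|\phi_0(x)\|_{A_{b,j}^{-1}}$$
fails with probability at most $2e^{-(\ell-1)^2/2}$.

Call $x$ *valid* if all these inequalities hold and $\max_b|f_b(x)|\le\ell^2$. By (F1), Fubini's theorem and Markov's inequality, with high probability the invalid contexts have $P$-measure at most $\eta$.

**One round.** Fix a round, and let $b(x)$ be the item it would play at $x$. Let $w(x)=2^{-j}$ if it would call at level $j$, and $w(x)=0$ if it would not call. Define
$$\bar F(x)=\begin{cases}\ell^2&\text{for a call at level }0,\\ \max_{b\in B_{j-1}}I_{b,j-1}(x)+4\cdot2^{-j}&\text{for a call at level }j\ge1,\\ \max_{b\in B_J}I_{b,J}(x)&\text{if there is no call,}\end{cases}$$
clipped to $[-\ell^2,\ell^2]$.

Fix a valid $x$. Put $\tilde f_b=f_b$ if $b$ is supported or is uncertain at level $J_b$, and $\tilde f_b=I_{b,J_b}$ otherwise. Then $f_b\le\tilde f_b\le f_b+2\ell^{-7}\varepsilon_b$.

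At every level $j$ that is passed without a call, $|I_{b,j}-\tilde f_b|\le2\cdot2^{-j}$ for $b\in B_j$. Hence the maximizer of $\tilde f_b$ survives, and each survivor has $\tilde f_b\ge\max_{B_j}I_{\cdot,j}-6\cdot2^{-j}$. If level $J$ is passed, then $I_{b,J}=\tilde f_b$ on $B_J$. In every case,
$$F_B(x)\le\bar F(x)\le f_{b(x)}(x)+2\ell^{-7}\varepsilon_{b(x)}+2\ell^2w(x).\tag{2}$$
The round's policy has mean reward $f_{b(x)}(x)+\varepsilon_{b(x)}$. By (2), this is at least
$$\bar F(x)+\tfrac12\varepsilon_{b(x)}-2\ell^2w(x).\tag{3}$$

**Summing the widths.** With high probability, every observed context has $|\phi_0(x_t)|^2\le d\ell^4$. Then $\log\det A_{b,j}\le d\ell/2$. Each call filed under $(b,j)$ multiplies this determinant by at least $1+4^{-j}/\ell^2$, so there are at most $4^j\ell^3d$ such calls. It follows that $\sum_tw_t(x_t)\le4\ell^{10}\mathrm{cost}(B)$.

The multiplicative Chernoff bound for adapted $[0,1]$ variables gives $\sum_t\mathbb Ew_t\le2\sum_tw_t(x_t)+2\ell$ with high probability. So the average of $2\ell^2\mathbb Ew_t$ is at most $\alpha/4$. With (2) and (3), this proves part 1.

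**The policy and its certificate.** Take the round that minimizes $\mathbb Ew_t$, and let $\pi$, $\bar F$ and $b(\cdot)$ belong to that round. Put
$$H=\mathbb E\varepsilon_{b(x)},\qquad y=\mathbb E\bar F+H/2-\alpha/2 .$$
Then (3) gives $y\le V(\pi)$, and (2) gives $y\ge\mathbb EF_B+H/2-\alpha$. Using (2) again,
$$\mathbb E(\bar F-F_B)_+\le\alpha/2+2\ell^{-7}H\le\alpha/2+4\ell^{-7}(y-\mathbb EF_B+\alpha).\tag{4}$$

**The convex envelope.** Let $\mathcal F$ be the set of affine $g$ with $\|g\|_P\le2$ and $P(g>\bar F)\le\eta$. It contains every $f_b$. Start from $U=-\ell^2$. While some $g\in\mathcal F$ has $\mathbb E(g-U)_+>1/(T(K+T))$, replace $U$ by $\max\{U,g\}$.

After $n$ steps, $\mathbb EU\le2\sqrt n$. So the process stops after polynomially many steps. At that point $\mathbb E(F_B-U)_+\le1/T$, and $\mathbb E(U-\bar F)_+$ is negligible. Together with (4), this proves part 3.

Finally, $\min\{f_\pi,U\}\ge F_B-2\ell^2w-(F_B-U)_+$ on valid contexts. This completes part 2. ∎

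## C Proof of Theorem 2

We first estimate a gain up to a constant factor and a small shift. A multiplicative guarantee is needed because $\tau$ can be much smaller than $\varepsilon$.

**Lemma 1.** *Let $\mu$ be a known measure of mass at most one. Let $\phi$ be a known vector-valued function with*
$$|\phi|\le\ell^2\sqrt d\quad\mu\text{-a.e.},\qquad\int e^{|\langle z,\phi\rangle|/\ell^2}d\mu\le2\quad\text{for all unit vectors }z.$$
*Let $u=u_0+\langle h,\phi\rangle$, where $u_0$ is known, $h$ is unknown, and $\int u_+^2d\mu\le\ell^5$. Let $0<\delta\le1\le\sigma$. Suppose we have $\ell^{14}\sigma^2\sqrt d/\delta^2$ i.i.d. vectors $\xi_i$ with mean $h$ and second moment $\Sigma\preceq\sigma^2I$. Then we can compute $\hat G$ such that, with probability at least $1-\eta$,*
$$\int u_+\,d\mu-\eta\le\hat G\le C_2\Big(\int(u+\delta)_+\,d\mu+\eta\Big),$$
*where $C_2\ge1$ is an absolute constant.*

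*Proof.* **A smooth ramp.** Let $w_1(t)=\eta+e^t$ for $t\le0$, and $w_1(t)=\eta+1+t$ for $t>0$. Then
$$w_1(t+v)\le\min\{e^{|v|}w_1(t),\ w_1(t)+|v|\}.$$

Let $\chi$ be the probability density proportional to $(\sin v/v)^{2\ell}$. Its normalizing integral is at least $c/\sqrt\ell$. Write $\sin v/v=\frac12\int_{-1}^1e^{irv}dr$. One integration by parts shows that this function and all its derivatives are bounded by $\min\{1,2/|v|\}$. Leibniz's rule gives
$$|\chi^{(j)}(v)|\le C\sqrt\ell\,(2\ell)^j\min\{1,2/|v|\}^{2\ell}.$$
Put $\psi_1=w_1*\chi$. Splitting the convolution at $|v|=6$ and using $w_1\ge\eta$, we get
$$cw_1\le\psi_1\le Cw_1,\qquad|\psi_1^{(j)}|\le C\sqrt\ell\,(2\ell)^jw_1.$$

Now rescale. With $\delta'=\delta/(2\ell)$ and $\beta=4\ell^2/\delta$, let $w(t)=\delta'w_1(t/\delta')$ and $\psi(t)=\delta'\psi_1(t/\delta')$. Then
$$t_+\le w(t)\le(t+\delta)_++2\eta,\qquad cw\le\psi\le Cw,\qquad|\psi^{(j)}|\le C\sqrt\ell\,\beta^jw.\tag{5}$$
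In particular, every Taylor series of $\psi$ converges to $\psi$ everywhere.

**An unbiased estimator.** Let $n=\ell^8\beta^2\sigma^2\sqrt d$, and take a Poisson$(n)$ number of the $\xi_i$. Let $S_j(x)$ be the $j$-th elementary symmetric polynomial in the numbers $\langle\xi_i,\phi(x)\rangle/n$. Define
$$Z=\int\sum_{j\ge0}\psi^{(j)}(u_0(x))\,S_j(x)\,d\mu(x).$$
Write $\phi',u'$ for values at a second point $x'$. The Poisson generating function gives
$$\sum_{j,j'}r^jr'^{j'}\,\mathbb E[S_j(x)S_{j'}(x')]=\exp\Big(r\langle h,\phi\rangle+r'\langle h,\phi'\rangle+rr'\frac{\phi^\top\Sigma\phi'}n\Big).$$
Compare coefficients and sum the Taylor series of $\psi$. All sums converge absolutely, by (5), the boundedness of $\phi$, and the same identity applied to $|\langle\xi_i,\phi\rangle|$. We obtain $\mathbb EZ=\int\psi(u)\,d\mu$ and
$$\operatorname{Var}Z=\sum_{j\ge1}\frac1{j!}\iint\psi^{(j)}(u)\,\psi^{(j)}(u')\Big(\frac{\phi^\top\Sigma\phi'}n\Big)^jd\mu\,d\mu .$$

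**The variance.** Put $Y=|\phi^\top\Sigma\phi'|/(\sigma^2\ell^4\sqrt d)$. Since $|\Sigma\phi|\le\sigma^2\ell^2\sqrt d$, integrating first over $x'$ gives $\iint e^Y\le2$. By (5),
$$\operatorname{Var}Z\le C\ell\iint w(u)\,w(u')\,\big(e^{Y/\ell^4}-1\big)\,d\mu\,d\mu .$$
The region $Y\le\ell^2$ contributes at most $(C/\ell)(\int w(u)\,d\mu)^2$. By Cauchy–Schwarz, the rest contributes at most $C\ell e^{-\ell^2/4}\int w(u)^2d\mu\le\eta^4$.

Take the median of $C\ell$ independent copies of $Z$. With probability at least $1-\eta$, the copies use no more than the available samples, and the median is within $C\ell^{-1/2}\int w(u)\,d\mu+C\eta^2$ of $\mathbb EZ$. By (5), a suitable constant multiple of the median is the required $\hat G$. ∎

We now analyze SCREEN. There are at most $\ell/10$ stages. Until the last step of the proof, $U$ denotes the current envelope, which is convex and at least $-\ell^2$. We keep $\|g_a\|_P\le1$ and maintain the following invariant.

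**Invariant.** At the start of stage $i$, each active action satisfies
$$2|f_a-g_a|\le U-f_a+\rho\tag{6}$$
outside an *exceptional set* of $P$-measure at most $2i\eta$.

In the first stage, (6) holds wherever $3|f_a|\le\ell^2$, so (F1) gives the invariant.

Fix a stage and condition on its past. Put $\Delta_a=U'-f_a+\rho$ and $\hat\Delta_a=U'-g_a+\rho$. Since $U'\ge U$, outside the exceptional set we have
$$0\le\tfrac12\Delta_a\le\hat\Delta_a\le\tfrac32\Delta_a,\qquad|f_a-g_a|\le\hat\Delta_a,\qquad g_a\le U+\rho.\tag{7}$$

**Step 1: the weights exist.** Minimize
$$\lambda\,\mathbb E(U'-U)-p\sum_a\log\omega_a\qquad\text{subject to }\log\omega_a\le\ell .$$
The first term is finite and nonnegative, so a minimizer exists. The partial derivative in $\log\omega_a$ is $\mathbb Eq_a-p$. The optimality conditions are therefore those required in Algorithm 2.

**Step 2: the envelope rises little.** Let $r=\lambda(U'-U)$, so that $\sum_aq_a=1-e^{-r}$. Outside the exceptional sets, (7) gives $r\le\log(1+Me^{2\ell})\le3\ell$. There,
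$$r\le(1+r)(1-e^{-r})\le4\ell\sum_aq_a.$$
Everywhere, $U'-U\le2\rho+\ell^2+\max_a|g_a|$, so the exceptional sets contribute a negligible amount. Since $\rho Mp=\varepsilon$,
$$\mathbb E(U'-U)\le5\varepsilon.\tag{8}$$

**Step 3: exploration is cheap.** We have $q_a=\omega_ae^{\ell-\lambda\hat\Delta_a}\le e^{2\ell-\lambda\hat\Delta_a}$. Splitting at $\hat\Delta_a=4\rho$ gives $\mathbb E\,q_a(\hat\Delta_a)_+\le4\rho(p+\eta^2)$. Also $(U'-f_a)_+\le(\hat\Delta_a)_++|f_a-g_a|$ everywhere. With (7), this yields
$$\sum_a\mathbb E\,q_a(U'-f_a)_+\le9\rho Mp=9\varepsilon.\tag{9}$$

**Step 4: actions with maximal weight.** If $\omega_a=e^\ell$, then $q_a\le1$ implies $\hat\Delta_a\ge2\rho$ everywhere. By (7), $f_a\le U'$ outside the exceptional set. So $G_a(0)$ is negligible, and in particular at most $2\tau$.

Now fix an action with $\omega_a<e^\ell$ and drop its subscript.

**Step 5: the local distribution.** Define $d\nu=(q/p)\,dP$. It is a probability measure, and it is log-concave because $g-U'$ is concave. Outside the exceptional set, $q\le\omega e^\ell$. Since $\mathbb Eq=p$, this forces $\omega e^\ell\ge p/2$. Therefore
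$$\frac{dP}{d\nu}\le2e^{\lambda\hat\Delta},\qquad\frac{d\nu}{dP}\le\min\{1/p,\ e^{3\ell-\lambda\hat\Delta}\}.\tag{10}$$
It follows that $\mathbb E_\nu e^{\lambda\hat\Delta}\le e^{3\ell}$. Hence $\mathbb E_\nu\hat\Delta\le3\rho$ and $\nu(\hat\Delta>4\rho)\le\eta$. By (7), $|f-g|\le4\rho$ with $\nu$-probability at least $1/2$. The small-ball bound in (F1) then gives
$$\|f-g\|_\nu\le C_1\rho$$
for an absolute constant $C_1$.

Let $\phi$ be an $L^2(\nu)$-orthonormal basis of the affine functions, and write $f-g=\langle h,\phi\rangle$. For each round of the stage, set $\xi=(\text{reward}-g(x))\phi(x)/p$ if this action was called, and $\xi=0$ otherwise. These vectors are i.i.d. with mean $h$. By (F1), their second moment is at most $C(1+\rho^2)p^{-1}I\preceq\frac12\sigma^2I$, where $\sigma^2=\ell^5/p$.

**Step 6: the test.** Let $\mu$ be the restriction of $P$ to
$$\mathcal X=\{\hat\Delta\le2\rho,\ |\phi|\le\ell^2\sqrt d\}.$$
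On $\{\hat\Delta\le2\rho\}$, (10) gives $dP/d\nu\le2e^{2\ell}$. So (F1) and Hölder's inequality give, for unit $z$,
$$\int e^{|\langle z,\phi\rangle|/\ell^2}d\mu\le(4e^{2\ell})^{C/\ell^2}\le2,\qquad P\big(\hat\Delta\le2\rho,\ |\phi|>\ell^2\sqrt d\big)\le\eta .$$
Outside the exceptional set, $f>U'$ implies $\hat\Delta\le\frac32\rho$. Thus $(f-U')_+$ has negligible integral outside $\mathcal X$. Its $L^2(P)$ norm is at most $1+\ell^2$.

The stage has at least $\ell^{35}M\sqrt d/(\varepsilon\rho)=\ell^{14}\sigma^2\sqrt d/\delta^2$ rounds. For $t\in\{0,\delta\}$, define $\hat G(t)$ by Lemma 1 with $u_0=g-U'-t$. With high probability, up to negligible additive errors,
$$G(t)\le\hat G(t)\le C_2\,G(t-\delta).$$
There are three cases.

- A discarded action has $G(0)\le2\tau$.
- A kept action has $G(0)\ge c_1\tau$, where $c_1=1/(20C_2^2)$.
- An action that stays active has $G(-\delta)\ge\tau/(2C_2)$ and $G(\delta)\le\tau/(6C_2)$.

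In the last case $G$ drops by a factor of at least 3 over an interval of length $2\delta$. By (F2),
$$G(t)\le\tau e^{-t/(2\delta)}\qquad\text{for all }t\ge\delta.\tag{11}$$

**Step 7: few candidates remain.** Let $\mathcal H$ be the set of affine $f'$ with
$$\|f'\|_P\le1,\qquad\|f'-g\|_\nu\le C_1\rho,\qquad\mathbb E(f'-U'-\rho)_+\le\tau e^{-\ell^8/2}.$$
This set is known before the stage's data are drawn. If the action stays active, then $f\in\mathcal H$ by (11).

Put $\kappa=\rho/\ell^2$. We claim that every subset of $\mathcal H$ that is $\kappa$-separated in $L^2(\nu)$ has fewer than $n_0=\lceil e^{\ell^8/4}\rceil$ elements. Suppose instead that $f'_1,\dots,f'_{n_0}$ are $\kappa$-separated. Since $f'_j-g=\hat\Delta+(f'_j-U'-\rho)$, (10) gives
$$\mathbb E_\nu\max_j(f'_j-g)\le3\rho+n_0\tau e^{-\ell^8/2}/p\le4\rho.$$
The $\nu$-means of the $f'_j-g$ lie in $[-C_1\rho,C_1\rho]$. So at least $e^{\ell^8/5}$ of these functions have means in one interval of length $\kappa/2$. Their centred versions are $\kappa/2$-separated. By (F3),
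$$\mathbb E_\nu\max_j(f'_j-g)\ge-C_1\rho+\frac{c\kappa\ell^4}{\log(2d)}\ge(c\ell-C_1)\rho.$$
These bounds contradict each other when $C_0$ is large. Hence $\mathcal H$ contains a $\kappa$-net with fewer than $n_0$ points.

**Step 8: selection.** Write the net points as $g+\langle h_j,\phi\rangle$. For each unit vector $z$ parallel to some difference $h_i-h_j$, estimate $\langle h,z\rangle$ by median of means. With high probability, $C\sigma^2\ell^8/\kappa^2$ samples make all these estimates accurate to $\kappa$. The stage has more samples than this.

Choose the $h_j$ whose largest discrepancy from the estimates is smallest. If $f\in\mathcal H$, the net point nearest to $h$ has discrepancy at most $2\kappa$. So does the chosen point, and the two are therefore within $4\kappa$ of each other. The new estimate $g'$ thus satisfies $\|f-g'\|_\nu\le5\kappa$. (If $\mathcal H$ is empty, leave $g$ unchanged.)

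**Step 9: the invariant is restored.** By (11),
$$P(f-U'>\rho/4)\le(8/\rho)\,G(\rho/8)\le\eta .$$
Outside this set, $\Delta\ge3\rho/4$, and so $U'-f+\rho/2=\Delta-\rho/2\ge\Delta/3$.

Consider a context outside both this set and the old exceptional set. If (6) fails there for $(g',U',\rho/2)$, then $\Delta<6|f-g'|$. By (7),
$$2\rho+\hat\Delta\le\big(\tfrac83+\tfrac32\big)\Delta\le25|f-g'|.$$
By (10), the $P$-measure of such contexts is at most
$$\mathbb E_\nu\Big[2e^{\lambda\hat\Delta}\,e^{\lambda(25|f-g'|-2\rho-\hat\Delta)}\Big]=2\eta^2\,\mathbb E_\nu e^{25\lambda|f-g'|}\le4\eta^2.$$
The last step uses (F1) and $25\lambda\|f-g'\|_\nu\le125/\ell$. The exceptional measure therefore grows by at most $2\eta$.

**Conclusion.** Let $U$ again denote the input. Every envelope $U'$ is at least $U+\varepsilon$, so Step 6 gives part 2.

The mean reward of a stage's policy is at least $\min\{f_\pi,U\}-\sum_aq_a(U'-f_a)_+$. So (9) gives part 1.

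Let $U^+$ be the last envelope plus $\varepsilon$. By (8), $\mathbb E(U^+-U)\le\ell\varepsilon$. Steps 4 and 6 cover the actions discarded during a stage. At the end $\rho\le\varepsilon$, so (6) gives $f_a\le U^+$ outside a negligible set for the remaining active actions. This proves part 3. ∎

## D Proof of Theorem 3

**Reductions.** Project each $\hat f_a$ onto the unit ball of $L^2(P)$, which does not increase its error. Supported actions are never called. So the algorithm behaves identically on the instance in which $f_a=\hat f_a$ for $a\in\mathcal L$. By (F1), this replacement changes the value of every policy by at most $C\epsilon_0\log(2K)$. We may therefore assume $\epsilon_0=0$.

Any two policy values differ by at most $\ell$. If no epoch is run, then $Q<\ell^{42}D_1$ and the claim follows. Otherwise $\ell^{42}\le T$, and all values of $\varepsilon$ and $\tau$ are in the ranges of Theorem 2.

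A batch in epoch $k$ takes at most $2\ell^{36}N_k$ rounds. So all batches together take at most $Q/2$ rounds, and the budget is respected.

We work on the event that all subroutine guarantees and the sampling bound below hold. This event does not depend on $s$. Its complement contributes a negligible amount to the regret.

**Step 1: a batch either halves $W$ or pays for itself.** Call $a$ *useful* for $B$ if $\mathbb E(f_a-\varepsilon-F_B)_+\ge c_1\tau/2$. Appending a useful action raises $\mathbb EF_B$ by at least $c_1\tau/2$. An action can only lose this property as $B$ grows. By Theorem 1(3) and Theorem 2(2), every kept action is useful for the list at the end of its batch.

A batch makes $m\ge\ell^2$ draws. Mark a draw if it is useful at that moment, or if at most half of $W$ is useful at that moment. Each draw is marked with conditional probability at least $1/2$. So with high probability at least $m/4$ draws are marked.

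Call the batch *productive* if SCREEN keeps more than half of $W$. In a productive batch, more than half of $W$ was useful throughout, so every marked draw was useful. Such a batch in epoch $k$ raises $\mathbb EF_B$ by at least
$$c_1m\tau/8=c\,\ell^{20}\cdot(\text{cost of the batch})/N_k .$$

At most $\ell^3$ batches are unproductive, since each one halves $W$. Each costs at most $\Gamma/\ell^4$, and $\Gamma$ never decreases. Let $\mathrm{gain}_j$ be the increase of $\mathbb EF_B$ during epoch $j$. After any batch of epoch $k$,
$$\Gamma\le2\ell^62^kD_1+C\ell^{-20}\sum_{j\le k}N_j\,\mathrm{gain}_j.\tag{12}$$
The gains sum to at most $\ell$. By induction over batches, $|B|\le\Gamma\le T$ throughout, as Theorem 1 requires. Each batch multiplies $\Gamma$ by at least $1+1/(2\ell^4)$, so the limit of $\ell^5$ batches is never reached.

**Step 2: two recursions.** Fix $s$, and define:

- $\gamma_k=(V_s-\mathbb EF_B)_+$ and $\alpha_k=\ell^{13}\Gamma/N_k$, both at the end of epoch $k$, with $\gamma_{-1}\le\ell$ the initial value;
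- $u_k=\sqrt{D_s/N_k}$, so that $u_k\ge2^{-k}$;
- $X=(y_{\max}-V_s)_+$, where $y_{\max}$ is the largest $y$ in the whole run.

By Theorem 1(2), $\mathbb EF_B\le V_s+X+\alpha_j$ at the end of epoch $j$. Hence $\mathrm{gain}_j\le\gamma_{j-1}+X+\alpha_j$, and (12) gives
$$\alpha_k\le2\ell^{19}u_k+C\ell^{-7}\sum_{j\le k}4^{j-k}(\gamma_{j-1}+X+\alpha_j).\tag{13}$$

Suppose $u_k\le1$, and consider the value of $\varepsilon$ in epoch $k$ with $\varepsilon\le u_k<2\varepsilon$. Each unsupported action $a$ is discarded in some batch $i(a)$ for this $\varepsilon$. Let $B^{(i)}$ and $U_i^+$ be the lists and envelopes of these batches, and let $B$ be the list at the end of the epoch. For every $S\subseteq\mathcal M$,
$$\max_{a\in\mathcal L\cup S}f_a\le F_B+\sum_i(U_i^+-F_{B^{(i)}})_++\sum_{a\in S}(f_a-U^+_{i(a)})_+ .$$
Take $|S|\le s$, integrate, and apply Theorem 1(3) and Theorem 2(3). We have $s\tau\le2\ell^{20}u_k$ and $y-\mathbb EF_{B^{(i)}}\le X+\gamma_{k-1}$. There are at most $\ell^5$ batches, so
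$$\gamma_k\le\ell^{21}u_k+\ell^5\alpha_k+4\ell^{-2}(X+\gamma_{k-1}).\tag{14}$$
If $u_k>1$, then (14) holds because $\gamma_k\le\ell$.

**Step 3: solving the recursions.** Put $z_k=\ell^{26}u_k+X/10$ for $k\ge-1$. We claim that
$$\gamma_k\le z_k,\qquad\alpha_k\le\ell^{-6}z_k .$$
Initially $\gamma_{-1}\le z_{-1}$. Assume the claim before epoch $k$. We have $z_j\le2^{k-j}z_k$ for $j\le k$, and $X\le10z_k$. So (13) gives $\alpha_k\le C\ell^{-7}(z_k+\alpha_k)$, which proves the bound on $\alpha_k$. Then (14) gives $\gamma_k\le Cz_k/\ell\le z_k$.

**Step 4: the regret.** Consider a batch in epoch $k$. By Theorem 1(1), Theorem 1(2) and Theorem 2(1), its average regret per round against $V_s$ is at most
$$\gamma_{k-1}+\alpha_k\le3\ell^{26}u_k+X/5,$$
apart from an extra $9\varepsilon$ in each round of SCREEN. These extra terms total at most $9\ell^{36}M\sqrt d/\varepsilon=\tilde O(\sqrt{D_1N_k})$. Also $N_ku_k=\sqrt{D_sN_k}$. Summing over at most $\ell^5$ batches and $T/2$ rounds, the regret before the final policy is at most
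$$\tilde O(\sqrt{D_sQ})+XT/10 .$$

The final policy has value at least $y_{\max}$ and is played for at least $T/2$ rounds.

- If $X>0$, these rounds have regret at most $-XT/2$, which cancels the term $XT/10$.
- If $X=0$, let $k$ be the last epoch, so that $N_k>Q/(4\ell^{42})$. Then $y_{\max}\ge V_s-\gamma_k-\alpha_k\ge V_s-\tilde O(\sqrt{D_s/Q})$.

Since $\sqrt{D_sQ}\le T\sqrt{D_s/Q}$, both claims follow. ∎

## E Proof of Proposition 1

The policies and widths used by the algorithm are computed from $x$ by programs of size polynomial in $KdT$. These programs use real constants, arithmetic, comparisons and exponentials. No logarithm is needed in (1): since $\lambda$ doubles in each stage, the next value of $e^{\lambda U}$ is the square of the current $e^{\lambda U'}$.

The sets decided by programs of a given polynomial size have polynomial VC dimension. This follows from Anthony and Bartlett (1999, Theorem 8.14) and a union over program shapes. So with high probability the logged contexts estimate the probability of every such set to within $\eta^4$.

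Choose any log-concave $\hat P$ that agrees with these empirical probabilities to within $\eta^4$. One exists, since $P$ does. Applying (F1) to slabs shows that $\|g\|_P$ and $\|g\|_{\hat P}$ agree up to a constant for affine $g$. After dividing all rewards by that constant, we may assume $\|f_a\|_{\hat P}\le1$. Integrating tail probabilities shows that any function $\psi$ computed by such a program satisfies
$$|\mathbb E_P\psi-\mathbb E_{\hat P}\psi|\le C\eta^2(\|\psi\|_P+\|\psi\|_{\hat P}).\tag{15}$$

Run the algorithm with $\hat P$, and read Appendices B–D with $\hat P$ as the reference measure. The law of the observed contexts enters in three places.

1. *FIT.* Validity at a fixed $x$ does not depend on this law. The bound on $|\phi_0(x_t)|$ follows from the equivalence of norms. By (15), each $\mathbb Ew_t$ changes negligibly.
2. *The moments of $\xi$ in SCREEN.* An affine function with $\|g\|_\nu=1$ has $\hat P(|g|\le2)\ge3p/4$, so $\|g\|_{\hat P}\le C/p$ by (F1). Apply (15) to $q_a$ times products of at most four affine functions. The true mean of $\xi$ is some $h'$ with $|h'-h|\le\eta$, and its second moment is at most $\sigma^2I$. Apply Lemma 1 with $h'$. On $\mathcal X$, this changes $u$ by at most $\eta\ell^2\sqrt d$, which is negligible. In Step 8, estimate to accuracy $\kappa/2$, which absorbs the bias $\eta$.
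3. *The regret.* By (15), $V_s$ and the values of all policies used change negligibly.

The proofs tolerate all of these changes. ∎

## F Proof of Theorem 4

After an affine change of coordinates, $P$ is isotropic. Let all supported actions have $f_a=0$, and treat the log as part of the learner's randomness.

We use reward functions $\langle\theta,x\rangle$ with prior $\theta\sim N(0,\rho^2I/d)$, and Gaussian noise of variance between $1/2$ and $1$. After calls at contexts $x_i$, the posterior is $N(m,\rho^2I/d-E)$ for a matrix $E\succeq0$. The posterior formula and the law of total variance give
$$\operatorname{tr}E\le\frac{2\rho^4}{d^2}\sum_i|x_i|^2,\qquad\mathbb E|m|^2=\mathbb E\operatorname{tr}E.\tag{16}$$
At most $s$ actions are nonzero in the instances below. So $V_s=V_M$, and the regret is the expected sum of the nonnegative terms $\max_af_a(x_t)-f_{a_t}(x_t)$.

**The term $sd$.** Give $s$ unsupported actions independent priors with $\rho^2=\ell^{-8}\min\{1,sd/Q\}$. Let the other actions be zero, and let the noise be standard Gaussian.

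Fix a round. Given the history and the current context $x$, the $s$ values $f_a(x)$ are independent with laws $N(\mu_a,v-e_a)$. Here $v=\rho^2|x|^2/d$, $\mu_a=\langle m_a,x\rangle$ and $e_a=x^\top E_ax$. By (16) and $\mathbb E\max_t|x_t|^2\le d\ell^2$,
$$\mathbb E\sum_a(\mu_a^2+e_a)\le4\rho^4Q\ell^2/d\le4s\rho^2/\ell^6 .$$
The small-ball bound for each coordinate and Markov's inequality give $v\ge c\rho^2$ with probability at least $0.9$. Call $a$ *fresh* if $\mu_a^2+e_a\le v/\ell^4$. With probability at least $0.8$, we have $v\ge c\rho^2$ and at least $s/2$ fresh actions.

Choose $z$ with $\Pr(N(0,1)>z)=1/(20s)$, so that $0<z\le\sqrt\ell$. A Gaussian exceeds its mean with probability $1/2$, and therefore
$$\Pr\big(\max_a\mu_a>z\sqrt v\big)\le2\Pr\big(\max_af_a(x)>z\sqrt v\big)\le0.1 .$$
So with probability at least $0.7$, the previous event holds and all posterior means are at most $z\sqrt v$. There are then two cases.

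- If the learner plays a fresh action, comparison with a supported action gives conditional regret at least $\mathbb E(-f_{a_t}(x))_+\ge c\sqrt v$.
- Otherwise, each fresh action independently exceeds $(z+1/\ell)\sqrt v$ with probability at least $\Pr(N(0,1)>z+3/\ell)\ge c/s$. So one of them does with constant probability. By Jensen's inequality in $f_{a_t}(x)$, the conditional regret is at least $c\sqrt v/\ell$.

The Bayes regret is thus at least $cT\rho/\ell$. The event that some $|\theta_a|>1$ has probability at most $se^{-c\ell^8}$. By Cauchy–Schwarz, it contributes less than half of this bound. Hence some admissible instance has regret $\tilde\Omega(T\min\{1,\sqrt{sd/Q}\})$.

**The term $M\sqrt d$.** If $M$ or $T$ is below a large constant, this term is already covered by the previous bound. Assume that both are large. We use a testing argument in the spirit of Kong et al. (2020), allowing for the learner's choice of which contexts to call.

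Let $\rho^2=\ell^{-3}\min\{1,M\sqrt d/Q\}$ and $n=\lfloor10Q/M\rfloor$. Under the null, all rewards are standard Gaussian noise. Under alternative $a$, action $a$ has the prior above and noise variance $1-\min\{1/2,\rho^2|x|^2/d\}$. The other actions are unchanged.

Stop the interaction before the $(n+1)$-th call to $a$, or on seeing a context with $|x|^2>d\ell^2$. Before stopping, a call to $a$ has predictive law $N(\langle m,x\rangle,1-x^\top Ex)$ under the alternative, with $x^\top Ex\le1/2$. Its KL divergence from $N(0,1)$ is at most $\langle m,x\rangle^2+x^\top Ex$.

For any event $A$ and unit vector $u$, (F1) gives
$$\mathbb E\big[\mathbf 1_A\langle u,x\rangle^2\big]\le\ell^2\Pr(A)+1/T .$$
Apply this conditionally on the past, with $A$ the event of a call to $a$. By (16), $\mathbb E(|m|^2+\operatorname{tr}E)\le4\rho^4\ell^2n/d$ at every stopping time of the stopped interaction. The chain rule therefore bounds the divergence of the stopped alternative from the stopped null by
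$$(\ell^2n+1)\cdot\frac{4\rho^4\ell^2n}d\le\frac{800}{\ell^2}.$$

Let $\mathcal E_a$ be the event that the interaction is not stopped and that $a$ is played at most $10T/M$ times. Under the null, its probability averaged over $a\in\mathcal M$ is at least $0.79$. By Pinsker's inequality, there is an $a$ for which $\mathcal E_a$ has probability at least $0.7$ under alternative $a$.

Under this alternative, (F1) and Chebyshev's inequality show that the following holds with probability at least $0.8$: we have $c\rho\le|\theta|\le1$, and at least $c'T$ contexts satisfy $\langle\theta,x_t\rangle\ge c'\rho$. When both events hold, the regret is at least $c'\rho\,(c'T-10T/M)\ge c''\rho T$. So some admissible instance has regret $\tilde\Omega(T\min\{1,\sqrt{M\sqrt d/Q}\})$.

The larger of the two lower bounds proves the theorem. ∎
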